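\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\KL}{\mathbf{KL}}

\title{A short proof that the Lagrangian loss controls the KL divergence in multi-dimensional Keller-Segel chemotaxis systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Keller-Segel (KS) system models cells that aggregate by following a chemical they secrete. Feng, Ng and Zhang solve it with a flow-based generative model, and their main theorem bounds the Kullback-Leibler (KL) divergence from the exact solution by a Lagrangian training loss. However, their argument needs the modulated energy to be nonnegative, while for the KS kernel it is nonpositive, and the theorem is false as printed. We give a short proof of the theorem with this sign corrected. It covers every total mass in two and three dimensions and keeps the prefactor $1/4$ and the exponential dependence on time. The proof expresses both errors through the relative velocity of the two flows, so it needs neither the evolution equation of the modulated energy nor a commutator estimate. The constant is explicit and independent of the trainable parameters. It involves the architecture through a density bound that the coupling layers enforce, and we show by examples that no constant can serve for all invertible flows.
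\end{abstract}

\section{Introduction}
Many cells steer by the gradient of a chemical signal. When they also produce the signal, this feedback can overcome diffusion and concentrate the population at a point. The standard model is due to Keller and Segel \cite{KS}. In its parabolic-elliptic form with a given flow field $\mathbf v$, the cell density satisfies
\begin{equation}\label{ks}
\partial_t\rho+\nabla\cdot(\rho\mathbf v)=\nabla\cdot(\mu\nabla\rho+\chi\rho\,\nabla\K*\rho),\qquad x\in\R^d,\quad d\in\{2,3\}.
\end{equation}
Here $\mu,\chi>0$, and $\K(x)=\frac1{2\pi}\log|x|$ for $d=2$, while $\K(x)=-\frac1{4\pi|x|}$ for $d=3$. The total mass $M$ is conserved, so $\bar\rho=\rho/M$ is a probability density function (PDF).

Several neural solvers transport particles and penalize the residual of their velocity. Boffi and Vanden-Eijnden \cite{BV} bound the KL error of such a solver for Fokker-Planck equations, and Lu et al.\ \cite{LWX} treat mean-field equations. Shen and Wang \cite[Theorem 3]{SW} handle the repulsive Coulomb kernel with the modulated free energy of Bresch et al.\ \cite{BJW}. Feng et al.\ \cite{FNZ} introduce the DeepLagrangian method for \eqref{ks} and adapt the argument of \cite{SW} to it. For the approximate PDF $\bar\rho_\theta$ they set
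\[
F=\frac{\chi M}2\iint\K(x-y)\,d(\bar\rho_\theta-\bar\rho)(x)\,d(\bar\rho_\theta-\bar\rho)(y),\qquad
E=\mu\KL(\bar\rho_\theta,\bar\rho)+F.
\]
Suppose that the initial PDFs agree and the exact velocity has Lipschitz constant $C_1$. Their main result \cite[Theorem 4.4]{FNZ} asserts that, for some $C>0$, the loss $\Loss(\theta)$ satisfies
\begin{equation}\label{printed}
\sup_{[0,T]}\mu\KL(\bar\rho_\theta,\bar\rho)\le\sup_{[0,T]}E\le\tfrac14\exp(CC_1\chi MT)\,\Loss(\theta).
\end{equation}
The argument derives three evolution identities, quotes a commutator estimate from \cite{BJW}, and uses $F\ge0$. But the KS kernel is attractive, so $F\le0$, and the first inequality in \eqref{printed} is false. What can be true is that $\mu\KL$ and $E$ both obey the stated bound, and that the whole chain holds with $|F|$ in place of $F$. We prove these statements.

The closest earlier estimate that allows attraction is that of Li and Liu \cite[Theorem 3.5]{LL}. It concerns a bounded domain and densities bounded away from zero, and its constant depends on the divergence of the learned velocity. It therefore does not apply to PDFs on $\R^d$. Giesselmann and Kolbe \cite{GK} prove residual bounds for KS systems on the torus in other norms, under a smallness condition.

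Our idea is to eliminate the difference of the scores in favor of the difference $w$ of the velocities. The KL identity then dissipates the kinetic energy of $w$. The error in the chemotactic force is bounded by a time integral of $w$, so this dissipation absorbs it, whatever its sign. The ingredients are classical. The KL identity appears in \cite[Lemma 2.21]{ABV} and \cite[Lemma 3.4]{LL}. Bounding a Coulomb field by a transport cost when the density is bounded is an idea of Loeper \cite{Loeper}; see also the $\dot H^{-1}$ stability estimate in \cite[Lemma 2.1]{Duerinckx}. The exponential weight in time is Bielecki's device \cite{Bielecki}. We prove the versions that we use.

This paper makes three contributions.
\begin{itemize}
\item We prove the sign-corrected form of \eqref{printed} from two short lemmas on continuity equations (Theorem \ref{main}). We never differentiate $F$, symmetrize a singular integral, or estimate a commutator.
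\item We observe that the network of \cite{FNZ} has a density bound $B$ independent of $\theta$. Hence our constant is independent of $\theta$, with no smallness condition on the mass or the loss.
\item We show that the changes to the statement are forced. The first inequality in \eqref{printed} fails unless the approximation is exact, the KL bound cannot be uniform over all invertible flows, and the printed form of the exponent requires $C_1>0$.
\end{itemize}

Section 2 fixes the setting, and Section 3 records the two properties of the method that we need. Section 4 proves the theorem. Section 5 contains the counterexamples, on which the proof does not depend. Section 6 concludes.

\section{Lagrangian framework}\label{setting}
We work on $\R^d$, where the kernel $\K$ and the generative model of \cite{FNZ} are defined. Write $q=\bar\rho$, $p=\bar\rho_\theta$ and $\kappa=\chi M$. After division by $M$, equation \eqref{ks} becomes
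\begin{equation}\label{exact}
\partial_tq+\nabla\cdot(qu)=0,\qquad u=\A[q]:=\mathbf v-\mu\nabla\log q-\kappa\nabla\K*q.
\end{equation}
The approximation $p(\cdot,t)$ is the law of $x=\Phi_\theta(z,t)$, where $\Phi_\theta(\cdot,t)$ is invertible and $z$ has prior PDF $\varphi$. Thus
\begin{equation}\label{approx}
\partial_tp+\nabla\cdot(pv_\theta)=0,\qquad v_\theta(\Phi_\theta(z,t),t)=\partial_t\Phi_\theta(z,t).
\end{equation}
At each time we abbreviate
\[
w=v_\theta-u,\qquad G=\nabla\K*(p-q),\qquad \|f\|_\theta^2=\int p|f|^2\,dx,\qquad \KL(t)=\int p\log\frac pq\,dx.
\]

Solutions are understood classically. That is, $p$ and $q$ are positive $C^1$ PDFs on $\R^d\times[0,T]$, the velocities are continuous and locally Lipschitz in $x$, and $\int_0^T\|w\|_\theta^2\,dt<\infty$. When $u$ is Lipschitz, the last condition is automatic for the networks of \cite{FNZ}: their priors have Gaussian tails, and $\Phi_\theta$ and $\partial_t\Phi_\theta$ grow at most polynomially in $z$.

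\section{Methodology}
\subsection{The Lagrangian loss and the relative velocity}
The residual and the loss of \cite{FNZ} are
\[
\epsilon=v_\theta-\A[p],\qquad \Loss(\theta)=\int_0^T\|\epsilon\|_\theta^2\,dt.
\]
Since $\epsilon-w=\A[q]-\A[p]$, we have
\begin{equation}\label{key}
\mu\nabla\log\frac pq=\epsilon-w-\kappa G.
\end{equation}
The form of the KS velocity enters the proof only through this identity.

\subsection{A density bound for the time-dependent KRnet}
In \cite[Section 3.2]{FNZ}, the map $\Phi_\theta^{-1}$ is built from coupling layers
\[
(x_1,x_2)\mapsto\big(x_1,\ x_2\odot(1+\alpha\tanh\mathbf s(x_1,t))+\mathbf b(x_1,t)\big),
\]
where $\mathbf s$ and $\mathbf b$ are trained and $\alpha\in(0,1)$ is fixed. The Jacobian matrix of a layer is triangular, and each updated coordinate contributes a diagonal entry in $(1-\alpha,1+\alpha)$. If the network performs $N$ coordinate updates in all, then
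\begin{equation}\label{B}
p=\varphi(\Phi_\theta^{-1})\,|\det\nabla_x\Phi_\theta^{-1}|\le B:=(1+\alpha)^N\|\varphi\|_{L^\infty}
\qquad\text{for all }x,\ t,\ \theta.
\end{equation}
We use only the inequality $p\le B$, so the results hold for any flow with a bounded density. If further layers are inserted, such as trainable rescalings, $B$ must be multiplied by a bound for their Jacobian determinants.

\section{Theoretical analysis}
Throughout this section we make the two assumptions of \cite[Theorem 4.4]{FNZ}:
\begin{equation}\label{hyp}
p(\cdot,0)=q(\cdot,0),\qquad \sup_{t\in[0,T]}\|\nabla u\|_{L^\infty}=C_1<\infty.
\end{equation}
We may also suppose that $\Loss(\theta)<\infty$.

Let $X_{s,t}$ be the flow of $u$ from time $s$ to time $t$. This map and its inverse are $e^{C_1|t-s|}$-Lipschitz. The flow transports $q$, so $q\le Be^{dC_1T}$. The function $|\nabla\K|$ has integral $1$ over the unit ball and is at most $1$ outside it. Hence
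\begin{equation}\label{S}
|G|\le|\nabla\K|*(p+q)\le S:=2+2Be^{dC_1T}.
\end{equation}
Because $\Delta\K=\delta_0$ and $\int(p-q)=0$, Plancherel's theorem gives the standard formulas
\begin{equation}\label{F}
F=-\frac\kappa2\|G\|_{L^2}^2,\qquad
\|G\|_{L^2}=\sup\Big\{\int\psi\,(p-q):\ \psi\in C_c^\infty,\ \|\nabla\psi\|_{L^2}\le1\Big\}.
\end{equation}
In particular, $F\le0$. The next two lemmas express the two errors through $w$.

\begin{lemma}\label{entropy}
For $t\in[0,T]$,
\[
\KL(t)=\int_0^t\!\!\int p\,w\cdot\nabla\log\frac pq\,dx\,ds.
\]
\end{lemma}
\begin{proof}
Put $r=p/q$. By \eqref{exact} and \eqref{approx}, $q(\partial_t+u\cdot\nabla)r=-\nabla\cdot(pw)$. For $f\in C^2(0,\infty)$, the chain rule gives
\begin{equation}\label{local}
\partial_t\big(qf(r)\big)+\nabla\cdot\big(qf(r)u+pf'(r)w\big)=rf''(r)\,p\,w\cdot\nabla\log r.
\end{equation}
The lemma is the integral of \eqref{local} for $f(r)=r\log r-r+1$.

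To justify the integration, first take $f(1)=f'(1)=0$ with $rf''(r)\in[0,1]$ compactly supported in $(0,\infty)$. Then $f'$ is bounded, so the flux is $O\big((p+q)(1+|x|)+p|w|\big)$. Its integral against the gradient of a cutoff $\zeta(x/R)$ therefore tends to zero as $R\to\infty$. Now let $rf''(r)$ increase to $1$. On the left, $\int qf(r)$ increases to $\KL(t)$. On the right, dominated convergence applies, since $p|w||\nabla\log r|$ is integrable by \eqref{key} and \eqref{S}.
\end{proof}

\begin{lemma}\label{force}
Let $\gamma=(1+d/2)C_1$ and $a(t)=\|w(\cdot,t)\|_\theta$. For $t\in[0,T]$,
\[
\|G(\cdot,t)\|_{L^2}\le\sqrt B\,n(t),\qquad n(t):=\int_0^te^{\gamma(t-s)}a(s)\,ds.
\]
\end{lemma}
\begin{proof}
For $\psi\in C_c^\infty$, let $\psi_s=\psi\circ X_{s,t}$. This compactly supported Lipschitz function solves $\partial_s\psi_s+u\cdot\nabla\psi_s=0$. The chain rule and a change of variables give $\|\nabla\psi_s\|_{L^2}\le e^{\gamma(t-s)}\|\nabla\psi\|_{L^2}$. Test the equation
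\[
\partial_s(p-q)+\nabla\cdot((p-q)u)=-\nabla\cdot(pw)
\]
against $\psi_s$. Since the initial PDFs agree and $p\le B$, we get
\[
\int\psi\,(p-q)(\cdot,t)=\int_0^t\!\!\int p\,w\cdot\nabla\psi_s\,dx\,ds\le\sqrt B\,n(t)\,\|\nabla\psi\|_{L^2}.
\]
The claim follows from \eqref{F}.
\end{proof}

The main result now follows by completing a square.

\begin{theorem}\label{main}
Assume \eqref{hyp}, and let $B$ be the network constant in \eqref{B}. Then
\begin{equation}\label{result}
\sup_{[0,T]}E\le\sup_{[0,T]}\mu\KL\le\sup_{[0,T]}\big(\mu\KL+|F|\big)
\le\frac14\exp\Big(\big[(d+2)C_1+\tfrac92\chi MB\big]T\Big)\Loss(\theta).
\end{equation}
If $C_1>0$, the right-hand side equals $\frac14\exp(CC_1\chi MT)\Loss(\theta)$ with
\[
C=\frac{d+2}{\chi M}+\frac{9B}{2C_1},
\]
an expression that does not involve $\theta$, $T$ or $\mu$.
\end{theorem}
\begin{proof}
The first two inequalities hold because $F\le0$. For the third, insert \eqref{key} into Lemma \ref{entropy}. Since $\|G\|_\theta\le\sqrt B\|G\|_{L^2}$, Lemma \ref{force} yields
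\begin{equation}\label{Y}
0\le\mu\KL(t)\le Y(t):=\int_0^t\big(\|\epsilon\|_\theta+\kappa Bn-a\big)a\,ds,\qquad
|F(t)|\le\tfrac12\kappa B\,n(t)^2.
\end{equation}
It remains to absorb the terms containing $n$. Fix $t$ and set
\[
\lambda=\tfrac32\kappa B,\qquad \omega(s)=e^{-2(\gamma+\lambda)s},\qquad
W^2=\int_0^t\omega a^2\,ds,\qquad \tau=\int_0^te^{-\lambda s}\,ds.
\]
For $s\le t$, the Cauchy-Schwarz inequality gives
\[
\omega(s)n(s)^2=\Big(\int_0^se^{-\lambda(s-s')}\sqrt{\omega(s')}\,a(s')\,ds'\Big)^2
\le\tau\int_0^se^{-\lambda(s-s')}\omega(s')a(s')^2\,ds'.
\]
Thus $\omega(t)n(t)^2\le\tau W^2$ and $\int_0^t\omega n^2\le\tau^2W^2$. Also $\omega(t)Y(t)\le\int_0^t\omega Y'$, because $Y\ge0$ and $\omega$ decreases. Using \eqref{Y}, $\omega\le1$ and $1-\lambda\tau=e^{-\lambda t}$, we obtain
\begin{align*}
\omega(t)\big(\mu\KL(t)+|F(t)|\big)
&\le\sqrt{\Loss(\theta)}\,W+\kappa B\tau W^2-W^2+\tfrac12\kappa B\tau W^2\\
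&=\sqrt{\Loss(\theta)}\,W-e^{-\lambda t}W^2\le\tfrac14e^{\lambda t}\Loss(\theta).
\end{align*}
Divide by $\omega(t)$ and note that $2\gamma+3\lambda=(d+2)C_1+\frac92\kappa B$.
\end{proof}

\begin{remark}
If one wants only the bounds on $\mu\KL$ and $E$, and lets $C$ depend on $T$ and $\mu$, then Lemma \ref{entropy} alone suffices. Put $h=\sqrt p-\sqrt q$, and recall that $\int h^2\le\KL$. By Cauchy-Schwarz and \eqref{S}, $|G|^2\le2S\,|\nabla\K|*h^2$. Integrating against $p$ gives $\|G\|_\theta^2\le2S^2\KL$. Lemma \ref{entropy} and \eqref{key} then imply
\[
\mu\KL(t)\le\frac14\int_0^t\|\epsilon-\kappa G\|_\theta^2\,ds\le\frac12\Loss(\theta)+\kappa^2S^2\int_0^t\KL\,ds.
\]
By Gronwall's inequality, $E\le\mu\KL\le\frac12e^{\kappa^2S^2T/\mu}\Loss(\theta)$, again uniformly in $\theta$. This follows the scheme of \cite[Theorem 3.5]{LL}, with a Hellinger estimate replacing the lower bound on the densities.
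\end{remark}

\section{Counterexamples}
We now explain why Theorem \ref{main} differs from \eqref{printed}. Consider first the sign. By \eqref{F}, $E<\mu\KL$ at each time when $p\ne q$, and both vanish at the other times. For finite loss, $\KL$ is continuous by Lemma \ref{entropy} and $|F|$ is lower semicontinuous by \eqref{F}, so $E$ attains its supremum. Therefore $\sup E<\sup\mu\KL$ unless $p\equiv q$.

Next, the constant in the KL bound cannot be free of $B$, even if it may depend on the exact solution. The flows below are not KRnets of a fixed depth, but they have every property used in \cite[Section 4]{FNZ}.

\begin{proposition}\label{collapse}
Let $d=2$ and $\chi M>8\pi\mu$, or let $d=3$. There are $T>0$, a bounded field $\mathbf v$, a solution $q$ with $0<C_1<\infty$, and invertible flows with PDFs $p^\sigma$, $\frac12\le\sigma<1$, with the following properties. Each flow is classical in the sense of Section \ref{setting} and starts from $q(\cdot,0)$. The losses are uniformly bounded, but $\KL(p^\sigma(\cdot,T),q(\cdot,T))\to\infty$ as $\sigma\to1$.
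\end{proposition}

The proof places a collapsing profile on a fixed background. Let $g$ be the PDF proportional to $(1+|x|^2)^{-(d+1)/2}$. For $t<T$, let $b(\cdot,t)$ be the radial PDF whose mass within radius $|x|$ is
\[
m=\frac{y^k}{1+y^k},\qquad y=\frac{|x|}R,
\]
and let $U$ be the radial velocity that transports $b$. The functions $k(t)$ and $R(t)$, with $R\to0$ as $t\to T$, and a constant $\eta\in(0,1)$ are chosen in Sections \ref{2d} and \ref{3d}. The mixture $P=\eta b+(1-\eta)g$ is transported by $V=\eta bU/P$. With those choices, $V$ is bounded and $C^1$ on $\R^d\times[0,\sigma T]$, so it generates an invertible flow. We take $p^\sigma(\cdot,t)=P(\cdot,\sigma t)$, with velocity $\sigma V(\cdot,\sigma t)$.

For the exact solution, let $e_1,e_2$ be coordinate vectors and set
\[
q=P(\cdot,0),\qquad u=\frac{x_1e_2-x_2e_1}{1+|x|^2},\qquad
\mathbf v=u+\mu\nabla\log q+\kappa\nabla\K*q.
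\]
Then $\mathbf v$ is bounded, $\A[q]=u$, and $\nabla\cdot(qu)=0$ because $q$ is radial. So $q$ is a steady solution with $0<C_1<\infty$. The ball $D$ of radius $R(\sigma T)$ has $p^\sigma(\cdot,T)$-mass at least $\eta/2$. Jensen's inequality on $D$ and its complement gives
\[
\KL(p^\sigma(\cdot,T),q)\ge-\frac\eta2\log\int_Dq-\log2\longrightarrow\infty.
\]

It remains to bound the losses. Below, $c$ denotes constants independent of $t$ and $\sigma$. Since $\mathbf v$, $\nabla\log g$ and $\nabla\K*g$ are bounded,
\[
V-\A[P]=\frac{\eta b}PZ+\frac{(1-\eta)g}P\,\kappa\eta\nabla\K*b+O(1),\qquad
Z:=U+\mu\nabla\log b+\kappa\eta\nabla\K*b.
\]
The time change adds $-(1-\sigma)V$ to this residual, and $1-\sigma\le(T-s)/T$ for $s\le\sigma T$. Each loss is therefore at most
\begin{equation}\label{cost}
c\int_0^T\big(1+I_1+I_2+(T-s)^2I_3\big)\,ds,
\end{equation}
where
\[
I_1=\int\frac{b^2|Z|^2}P,\qquad I_2=\int g\,|\nabla\K*b|^2,\qquad I_3=\int\frac{b^2|U|^2}P.
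\]
We check that \eqref{cost} is finite in each dimension.

\subsection{Test problem 1: a collapsing 2D steady profile}\label{2d}
Take $T=1$, $R=1-t$, $k=2$ and $\eta=8\pi\mu/\kappa$. Then $b$ is the classical steady profile of critical mass:
\[
b=\frac{R^2}{\pi(R^2+|x|^2)^2},\qquad
\nabla\K*b=\frac{x}{2\pi(R^2+|x|^2)}=-\frac{\nabla\log b}{8\pi},\qquad Z=U=-\frac xR.
\]
For $|x|\le1$ we use $P\ge\eta b$, and all three integrands are at most $c|x|^2/(R^2+|x|^2)^2$. For $|x|\ge1$ we use $P\ge(1-\eta)g$, and they are at most $c|x|^{-3}$. Hence $I_1+I_2+I_3\le c(1+|\log R|)$, which is integrable in time.

\subsection{Test problem 2: a collapsing 3D shell}\label{3d}
This example imitates the collapsing shells of Herrero et al.\ \cite{HMV}. Take
\[
\eta=\frac12,\qquad R^3=\frac{3\kappa}{16\pi}(T-t),\qquad k=\frac\kappa{16\pi\mu R},
\]
with $T$ so small that $k\ge8$. Then $\dot R=-\mu k/R$ and $b=km(1-m)/(4\pi|x|^3)$. Particles moving with $U$ keep $\ell=k\log y$ fixed, and $|\nabla\K*b|=m/(4\pi|x|^2)$. The radial components of $U$ and $Z$ are thus
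\[
U_r=-\frac{\mu k}R\,y(1+\log y),\qquad
Z_r=\frac{\mu k}R\Big[-y(1+\log y)+\frac{1-2m}y+\frac{2m}{y^2}\Big]-\frac{3\mu}{Ry}.
\]
For every fixed $m\in[0,1]$ the bracket vanishes at $y=1$. By the mean value theorem in $\log y$, its absolute value is at most $c|\log y|e^{2|\log y|}$. As $k\ge8$, it follows that
\[
|Z|\le cR^{-1}(1+|\ell|)e^{|\ell|/4},\qquad |U|\le cR^{-2}e^{|\ell|/4}.
\]
Under $b$, the variable $\ell$ has the logistic density, which is at most $e^{-|\ell|}$. Since $P\ge b/2$, we get $I_1\le cR^{-2}$ and $I_3\le cR^{-4}$. The bound $m\le\min(1,y)$ gives $I_2\le cR^{-1}$. Because $R$ is proportional to $(T-t)^{1/3}$, the integral \eqref{cost} is finite. This proves Proposition \ref{collapse}.\qed

\subsection{Test problem 3: the degenerate case $C_1=0$}
Let $d=2$, $\kappa=8\pi\mu$, $\mathbf v=0$ and $q=\pi^{-1}(1+|x|^2)^{-2}$. Then $\A[q]=0$, so $C_1=0$. The translating PDF $p(x,t)=q(x-te_1/T)$ has $\A[p]=0$ and $\epsilon=e_1/T$, so its loss is $1/T$. Its final KL divergence is a positive number independent of $T$. For large $T$, this contradicts the bound $\mu\KL\le\frac14\Loss$ that \eqref{printed} would give for any $C$. The exponent must therefore contain a term that does not vanish with $C_1$, as it does in \eqref{result}.

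\section{Conclusion}
The Lagrangian loss of the DeepLagrangian method controls both the KL divergence and the size of the modulated energy, for every total mass and uniformly in the trainable parameters. Once the errors are written through the relative velocity, the proof needs only the chain rule, a transported test function and the Cauchy-Schwarz inequality. The printed statement has to be corrected in the sign of $F$, and the constant in its KL bound has to reflect how far the network can concentrate mass. We have not decided whether the bound on the signed quantity $E$ alone, which does not by itself control the error, holds with a constant free of $B$.

\end{document}
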